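\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exmp}{Example}[section]

\title{A short proof of convergence rates for regularization with polyconvex integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Kirisits and Scherzer gives convergence rates for variational regularization in a generalized Bregman distance adapted to polyconvex integrands. We give a short, self-contained proof. Once the residual is measured in units of the noise level, the sign of one scalar expression bounds both the residual and the Bregman distance, for all exponents $q\ge1$ of the data term at once. Young's inequality and the case distinctions of earlier proofs are not needed. A model problem shows how a misprint and an endpoint case in the original statement have to be corrected.
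\end{abstract}

\section{Introduction}
An ill-posed equation $K(u)=v^\dagger$, whose right-hand side is known only up to an error $\delta$, is commonly replaced by the problem of minimizing
\begin{equation}\label{eq:tik}
	\mathcal{T}_\alpha(u;v^\delta)=\|K(u)-v^\delta\|^q+\alpha\mathcal{R}(u).
\end{equation}
For convex $\mathcal{R}$, Burger and Osher \cite{BurOsh04} estimated the resulting error in the Bregman distance, and Hofmann, Kaltenbacher, P\"oschl and Scherzer \cite{HKPS07} derived such estimates from a source condition in the form of a variational inequality. Grasmair \cite{Gra10} reached nonconvex functionals by allowing subgradients to be nonlinear. Kirisits and Scherzer \cite{KirSch16} found a family $W_{\!\mathrm{poly}}$ of such subgradients suited to integrands that are polyconvex in the sense of Ball \cite{Bal77}, that is, convex in the minors of the gradient. Their main result, \cite[Thm.~4.1]{KirSch16}, gives rates for the residual and for the $W_{\!\mathrm{poly}}$-Bregman distance. For its proof they refer to the analogy with the classical case.

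The known arguments begin by combining the minimizing property with the source condition. This leaves the residual $r=\|K(u)-v^\delta\|$ on both sides of an inequality, and there are two usual ways to continue. One treats $q=1$ and $q>1$ separately, and in the second case absorbs $r$ by Young's inequality with the conjugate exponent; see \cite{HKPS07}, \cite[Sec.~3.2]{SGGHL09} and \cite[Sec.~13.2]{Cla20}. The other, which is the closest to ours, separates $r\le\delta$ from $r>\delta$, divides by $r$ and extracts a root of order $q-1$; see the proofs of \cite[Thms.~6 and 9]{Fle17} and compare \cite{HofMat12}. It requires $q>1$.

The purpose of this note is to show that neither continuation is needed. With $t=r/\delta$ and $\lambda=\beta_2\alpha\delta^{1-q}$, where $\beta_1<1$ and $\beta_2$ are the constants of the source condition, the standard starting inequality for the Bregman distance $D$ reads
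$$0\le(1-\beta_1)D\le\frac{\delta^q}{\alpha}\,\big[1+\lambda(1+t)-t^q\big].$$
For the parameter choices in question the bracket is negative when $t$ is large. So $t$ is bounded, hence so is the bracket, and these two facts are the two rates.

\paragraph{Outline.} Section \ref{sec:prelim} collects the definitions. Section \ref{sec:model} uses a model problem to settle how the statement in \cite{KirSch16} must be read. Section \ref{sec:main}, which is logically independent of Section \ref{sec:model}, contains the theorem and its proof. No result from the literature is used there.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bregman distances}
Throughout, $U$ is a Banach space and $\mathcal{R}:U\to[0,+\infty]$. The following notions are taken from \cite{Gra10,Sin97}.

\begin{dfn}
Fix a set $W$ of functions $U\to\mathbb{R}$ and a point $u^\dagger$ with $\mathcal{R}(u^\dagger)<\infty$. We call $w\in W$ a \emph{$W$-subgradient} of $\mathcal{R}$ at $u^\dagger$ if
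$$D^W_w(u;u^\dagger):=\mathcal{R}(u)-\mathcal{R}(u^\dagger)-w(u)+w(u^\dagger)\ge0\quad\text{for all }u\in U.$$
In that case $D^W_w$ is the associated \emph{$W$-Bregman distance}.
\end{dfn}

The choice $W=U^*$ gives the classical Bregman distance. The choice made in \cite{KirSch16} is as follows. Let $U=W^{1,p}(\Omega,\mathbb{R}^N)$, with $\Omega\subset\mathbb{R}^n$ open and $1\le p<\infty$. Let $T_2(A)$ be the list of all minors of $A$ of orders $s=2,\dots,\min(N,n)$, and let $S_2$ be the product of the spaces $L^{p/s}(\Omega)$, with one factor for each minor of order $s$. Then $W_{\!\mathrm{poly}}$ consists of the functions
$$w(u)=\langle u^*,u\rangle+\langle v^*,T_2(\nabla u)\rangle,\qquad u^*\in U^*,\quad v^*\in S_2^*,$$
and its Bregman distance is written $D^{\mathrm{poly}}_w$. All we shall use about these functions is that they are real-valued.

\subsection{Variational regularization on Banach spaces}
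Let $V$ be a Banach space, $K:\mathcal{D}(K)\subset U\to V$ and $q\ge1$. The functional \eqref{eq:tik} is set to $+\infty$ outside $\mathcal{D}(K)$. An \emph{exact solution} is a point $u^\dagger$ with $K(u^\dagger)=v^\dagger$. It is \emph{$\mathcal{R}$-minimizing} if no exact solution has a smaller value of $\mathcal{R}$.

For each $\delta>0$ we are given data with $\|v^\delta-v^\dagger\|\le\delta$ and a parameter $\alpha=\alpha(\delta)>0$, and $u^\delta_\alpha$ denotes an arbitrary minimizer of $\mathcal{T}_\alpha(\cdot\,;v^\delta)$. Asymptotic notation refers to $\delta\to0$, and $a\sim b$ means that $a=O(b)$ and $b=O(a)$.

\begin{dfn}\label{dfn:source}
Let $w$ be a $W$-subgradient of $\mathcal{R}$ at an exact solution $u^\dagger$. The pair $(u^\dagger,w)$ satisfies the \emph{source condition} with constants $\beta_1\in[0,1)$, $\beta_2>0$, $\bar\alpha>0$ and $\rho>\bar\alpha\mathcal{R}(u^\dagger)$ if
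\begin{equation}\label{eq:source}
	w(u^\dagger)-w(u)\le\beta_1D^W_w(u;u^\dagger)+\beta_2\|K(u)-v^\dagger\|
\end{equation}
whenever $\mathcal{T}_{\bar\alpha}(u;v^\dagger)\le\rho$.
\end{dfn}

Besides the source condition, the theorem of Kirisits and Scherzer has the following hypotheses, inherited from \cite[Thm.~2.1]{KirSch16}.
\begin{description}
	\item[(A)] For some topologies on $U$ and $V$ weaker than the norm topologies, and in the sequential sense, $\mathcal{R}$ and the norm of $V$ are lower semicontinuous, the sublevel sets of $\mathcal{T}_\alpha(\cdot\,;v^\dagger)$ are closed and precompact, and $K$ is continuous on them.
	\item[(B)] $\alpha\to0$ and $\delta^q/\alpha\to0$.
\end{description}
The role of (A) is to provide minimizers and their convergence. Our estimates hold for all minimizers, whatever the reason for their existence, and do not use (A).

\section{A model problem}\label{sec:model}
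As printed, \cite[Thm.~4.1]{KirSch16} asserts that the residual is $O(\delta)$ and that
$$D^{\mathrm{poly}}_w(u^\delta_\alpha;u^\dagger)=
\begin{cases}
	O(\delta) & \text{if }p>1\text{ and }\alpha\sim\delta^{p-1},\\
	O(\delta^{1-\epsilon}) & \text{if }p=1\text{ and }\alpha\sim\delta^\epsilon,\ \epsilon\in[0,1),
\end{cases}$$
where $\alpha(\delta)\beta_2<1$ is required if $\epsilon=0$. Two points need attention. First, the Sobolev exponent $p$ is a misprint for $q$, which appears in the classical counterpart \cite[Thm.~2.2]{KirSch16}. Second, $\epsilon=0$ contradicts (B), so this case is empty as stated. It becomes meaningful when $\alpha\to0$ is dropped, but something must then take its place.

One problem illustrates both points. Let $U=W^{1,p}(0,1)$, so that $W_{\!\mathrm{poly}}=U^*$, and let $V=\mathbb{R}$. Identify numbers with constant functions, and let $\mathcal{D}(K)=C$ be a compact set with $0\in C\subset[0,1]$. Put
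$$K(u)=\int_0^1u,\qquad\mathcal{R}(u)=\frac12\int_0^1(1-u)^2,\qquad w(u)=-\int_0^1u,\qquad v^\dagger=0.$$
Condition (A) holds for the weak topologies, since $C$ is compact, $K$ is the restriction of a bounded linear functional, and $\mathcal{R}$ is convex and continuous. The only exact solution is $u^\dagger=0$, and $D^{\mathrm{poly}}_w(u;0)=\frac12\int_0^1u^2\ge0$. For $x\in C$ we have $w(0)-w(x)=x=|K(x)|$. Hence the source condition holds with $\beta_1=0$ and $\beta_2=\bar\alpha=\rho=1$.

\begin{exmp}\label{ex:p}
The exponent has to be $q$. Take $C=[0,1]$, $q=2$, $p=5/4$, $v^\delta=0$ and $\alpha=\delta^{p-1}=\delta^{1/4}$. Then (B) holds and $u^\delta_\alpha=\alpha/(2+\alpha)$. The residual is of exact order $\delta^{1/4}$ and the Bregman distance of exact order $\delta^{1/2}$. Neither is $O(\delta)$.
\end{exmp}

\begin{exmp}\label{ex:bar}
For $\epsilon=0$ both rates can fail if $\alpha>\bar\alpha$. Take $C=\{0,1\}$, $p=q=1$, $\bar\alpha=1$ and $\rho=3/4$. The sublevel set in Definition \ref{dfn:source} is then $\{0\}$, so the source condition holds with $\beta_2=1/4$. Let $\alpha=3$ and $v^\delta=0$. Although $\alpha\beta_2<1$, we have $\mathcal{T}_\alpha(1;0)=1<3/2=\mathcal{T}_\alpha(0;0)$. Thus $u^\delta_\alpha=1$ for every $\delta$.
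\end{exmp}

\begin{exmp}\label{ex:limsup}
For $\epsilon=0$ the rate for the residual can fail if $\alpha\beta_2$ tends to $1$ from below. Take $p=q=1$, $\beta_2=\bar\alpha=\rho=1$, $\alpha=1/(1+\delta)$ and $v^\delta=\delta$. Let $C=\{0,x_1,x_2,\dots\}$, where $x_1=1/4$ and $x_{k+1}=x_k^2/2$. For $\delta=x_k^2$ consider
$$\mathcal{T}_\alpha(x;v^\delta)-\frac\alpha2=|x-\delta|-\alpha x+\frac\alpha2x^2.$$
This is nonnegative for $0\le x\le x_{k+1}=\delta/2$, while at $x=x_k$ it is at most $\delta x_k-\delta/2<0$. Therefore $u^\delta_\alpha\ge x_k=\sqrt\delta$, and along this sequence of noise levels the residual is at least $\sqrt\delta-\delta$.
\end{exmp}

\section{Convergence rates in generalized Bregman distances}\label{sec:main}
All parameter choices are covered by one estimate. To state it we set
$$\lambda=\beta_2\,\alpha\,\delta^{1-q}\qquad\text{and}\qquad\ell_q=\lim_{s\to\infty}s^{q-1},$$
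so that $\ell_1=1$ and $\ell_q=\infty$ for $q>1$.

\begin{thm}\label{thm:general}
Let $W$ be arbitrary and let $(u^\dagger,w)$ satisfy the source condition. Suppose that $\alpha\le\bar\alpha$ for small $\delta$, that $\delta^q/\alpha\to0$, and that $\limsup\lambda<\ell_q$. Then
$$\|K(u^\delta_\alpha)-v^\delta\|=O(\delta)\quad\text{and}\quad D^W_w(u^\delta_\alpha;u^\dagger)=O(\delta^q/\alpha).$$
\end{thm}

\begin{proof}
Write $u=u^\delta_\alpha$, $D=D^W_w(u;u^\dagger)$ and $\|K(u)-v^\delta\|=r=t\delta$. Then $\|K(u)-v^\dagger\|\le r+\delta$, and comparing $u$ with $u^\dagger$ gives
\begin{equation}\label{eq:min}
	r^q+\alpha\mathcal{R}(u)\le\delta^q+\alpha\mathcal{R}(u^\dagger).
\end{equation}
Multiplying by $\bar\alpha/\alpha\ge1$ we get $r^q+\bar\alpha\mathcal{R}(u)\le\bar\alpha\mathcal{R}(u^\dagger)+o(1)$. In particular $r$ is bounded, so $(r+\delta)^q=r^q+o(1)$, and
$$\mathcal{T}_{\bar\alpha}(u;v^\dagger)\le\bar\alpha\mathcal{R}(u^\dagger)+o(1)\le\rho$$
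for small $\delta$. Thus \eqref{eq:source} applies to $u$. Adding $\mathcal{R}(u)-\mathcal{R}(u^\dagger)$ to both of its sides and using \eqref{eq:min} yields
\begin{equation}\label{eq:key}
	0\le(1-\beta_1)D\le\frac{\delta^q-r^q}{\alpha}+\beta_2(r+\delta)=\frac{\delta^q}{\alpha}\,\big[1+\lambda(1+t)-t^q\big].
\end{equation}
For small $\delta$ we have $\lambda\le c$ with a constant $c<\ell_q$. By the definition of $\ell_q$, the expression $1+c(1+s)-s^q$ is negative for all $s$ beyond some constant $M$. Hence \eqref{eq:key} forces $t\le M$, and then gives $(1-\beta_1)D\le[1+c(1+M)]\,\delta^q/\alpha$.
\end{proof}

Inserting the parameter choices gives the theorem of Kirisits and Scherzer. Items 1 and 2 below contain everything that \cite[Thm.~4.1]{KirSch16} asserts under its hypotheses, once $p$ is corrected to $q$. Item 3 is the case $\epsilon=0$ with $\alpha\to0$ dropped. By Examples \ref{ex:bar} and \ref{ex:limsup}, neither $\alpha\le\bar\alpha$ nor the condition on the upper limit can be omitted from it.

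\begin{thm}\label{thm:poly}
Let $U=W^{1,p}(\Omega,\mathbb{R}^N)$ and let $(u^\dagger,w)$ satisfy the source condition with $W=W_{\!\mathrm{poly}}$. Write $D=D^{\mathrm{poly}}_w(u^\delta_\alpha;u^\dagger)$ and $r=\|K(u^\delta_\alpha)-v^\delta\|$.
\begin{enumerate}
	\item For $q>1$ and $\alpha\sim\delta^{q-1}$ we have $D=O(\delta)$ and $r=O(\delta)$.
	\item For $q=1$ and $\alpha\sim\delta^\epsilon$, $0<\epsilon<1$, we have $D=O(\delta^{1-\epsilon})$ and $r=O(\delta)$.
	\item For $q=1$ and $\alpha\sim1$ with $\alpha\le\bar\alpha$ and $\alpha\beta_2<1$ we have $D=O(\delta)$. If moreover $\limsup\alpha\beta_2<1$, as is the case for constant $\alpha$, then $r=O(\delta)$.
\end{enumerate}
\end{thm}

\begin{proof}
In Item 1, $\alpha\to0$, $\lambda$ is bounded and $\delta^q/\alpha\sim\delta$. In Item 2, $\lambda=\alpha\beta_2\to0$ and $\delta/\alpha\sim\delta^{1-\epsilon}$. In Item 3, $\lambda=\alpha\beta_2$ and $\delta/\alpha\sim\delta$. So Theorem \ref{thm:general} applies, except in Item 3 when $\limsup\lambda=1$. There \eqref{eq:key} still holds, because it was derived without any condition on $\lambda$, and its bracket equals $1+\lambda-(1-\lambda)t\le2$.
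\end{proof}

\begin{rmk}
We have not used (A), nor that $u^\dagger$ is $\mathcal{R}$-minimizing, and of $u^\delta_\alpha$ we have used only \eqref{eq:min}. For $W=U^*$ the same lines prove the classical rates of \cite{HKPS07}.
\end{rmk}

\begin{rmk}
The first half of the proof of Theorem \ref{thm:general} only checks that $u^\delta_\alpha$ lies in the set where \eqref{eq:source} is assumed. If \eqref{eq:source} holds wherever $\mathcal{T}_{\bar\alpha}(\cdot\,;v^\dagger)$ is finite, this half disappears, and with it the hypotheses $\alpha\le\bar\alpha$ and $\delta^q/\alpha\to0$. The check is a shortened form of the one in \cite[Prop.~3.2]{GeiHof09}, where the factor $\bar\alpha/\alpha$ also appears. That argument goes through $(a+b)^q\le2^{q-1}(a^q+b^q)$ and therefore assumes $\rho>2^{q-1}\bar\alpha\mathcal{R}(u^\dagger)$, which for $q>1$ is more than Definition \ref{dfn:source} provides.
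\end{rmk}

\begin{rmk}
The proof is no longer for more general source conditions. Replace the last term of \eqref{eq:source} by $\varphi(\|K(u)-v^\dagger\|)$, with $\varphi$ continuous, concave, strictly increasing and $\varphi(0)=0$. Since $\varphi(r+\delta)\le(1+t)\varphi(\delta)$, the last expression in \eqref{eq:key} still bounds $(1-\beta_1)D$ if we put $\lambda=\alpha\varphi(\delta)/\delta^q$. So Theorem \ref{thm:general} holds with this $\lambda$. For $q>1$ and $\alpha\sim\delta^q/\varphi(\delta)$ it gives the rate $O(\varphi(\delta))$ of Hofmann and Math\'e \cite[Thm.~1]{HofMat12}.
\end{rmk}

\section{Conclusion}
The rates of Kirisits and Scherzer follow from the two inequalities with which the earlier proofs also begin, namely the comparison with $u^\dagger$ and the source condition. The simplification lies in what comes next. Expressed through $r/\delta$, their combination \eqref{eq:key} needs no absorption step, conjugate exponent or extraction of roots, and no distinction between small and large residuals. The exponent enters the conclusion only through the growth of $s^q$ at infinity. This also explains why a smallness condition on $\alpha\beta_2$ is needed for $q=1$, whereas for $q>1$ the constants in $\alpha\sim\delta^{q-1}$ are arbitrary.

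\end{document}
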